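# Conditional Lower Bounds for Looking Ahead with the Gap Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valenzano and Yang classified pancake states by the number of moves needed to remove one gap. Their classification gives the depth-2 lookahead of the gap heuristic in time linear in the number $N$ of pancakes. We prove limits on extending it to depth $d$. Assuming the Exponential Time Hypothesis (ETH), no admissible heuristic that is at least as strong as depth-$d$ lookahead can be computed in time $f(d)N^{d^{1-\eta}}$, for any $\eta>0$ and any computable $f$. The same holds for approximating, within some constant factor, the number of moves needed to remove $d$ gaps. The exponent for lookahead is nearly optimal, since time $f(d)N^{d/5+O(1)}$ suffices. Assuming only FPT ≠ W[1], no admissible heuristic computable in time $f(d)N^{O(1)}$ can guarantee even an unbounded, nondecreasing, computable function of the improvement that lookahead gives.

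## 1 Background

This section fixes notation, states the question, and lists the published results that we use.

### 1.1 The Pancake Puzzle and the Gap Heuristic

A **state** $\pi$ is a permutation of $1,\dots,N$, written from top to bottom and resting on a plate $N+1$. The **move** $M_k$, for $2\le k\le N$, reverses the first $k$ entries. We write $h^*(\pi)$ for the fewest moves that take $\pi$ to the **goal** $\langle 1,\dots,N\rangle$. A heuristic is **admissible** if it never exceeds $h^*$. The reverse of a sequence $X$ is $\overline X$.

Two neighbours in the stack, counting the plate, form an **adjacency** if they differ by 1 and a **gap** otherwise. The **gap heuristic** $h^G$ counts the gaps (Helmert 2010). A move separates one pair of neighbours and creates one, so $h^G$ is admissible. The created pair contains the old top pancake, so at most two moves decrease $h^G$ in any state.

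The **waste** of a sequence of $t$ moves from $\pi$ to $\pi'$ is $t-(h^G(\pi)-h^G(\pi'))$. It equals the number of moves whose created pair is a gap, plus the number of moves whose separated pair is an adjacency. In particular, extending a sequence never lowers its waste.

### 1.2 Lookahead

**Definition 1.** The **gain** $g_d(\pi)$ is the least waste of a sequence from $\pi$ that either has $d$ moves or reaches the goal in fewer. The **depth-$d$ lookahead** is $h_d=h^G+g_d$.

Clearly $h^G\le h_d\le h^*$. For $d\le h^G(\pi)$, let $e_d(\pi)$ be the fewest moves needed to reach a state with $d$ fewer gaps.

Building on Fischer and Ginzinger (2005), Valenzano and Yang (2017a) determined which states have $e_1=1$, $2$ and $3$, these being the only possible values. They also showed that every non-goal state has a move that does not increase $h^G$. Their conditions can be tested in linear time and yield $h_2$, which they used to speed up IDA* (Valenzano and Yang 2017b). One might hope for a similar classification at every depth, with more cases but the same dependence on $N$.

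The closest known obstacle is due to Bulteau, Fertin, and Rusu (2015), who proved that deciding whether $h^*=h^G$ is NP-hard. This makes $h_d$ hard when $d$ grows with $N$. It says nothing about bounded depth, and indeed whether $g_d=0$ can be decided in time $O(2^dN)$. We know of no earlier result that excludes a linear-time algorithm for each fixed depth.

Lower bounds for searching bounded neighbourhoods are known for the travelling salesperson problem (Marx 2008; Guo et al. 2013). For heuristic search, however, the hardness of $h_d$ alone would not settle the matter, because a stronger admissible heuristic might be easier to compute. We therefore construct states in which it is hard to tell whether *the whole stack* can be sorted with little waste, or whether *the first $d$ moves* must already waste much more. This is similar in spirit to the permissive local search of Marx and Schlotter (2011).

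### 1.3 Constraint Satisfaction and Expanders

A **constraint satisfaction problem (CSP)** $\Gamma$ has $m\ge1$ constraints. Each has a **scope** of variables and a nonempty list of allowed **tuples**. Tuples of different constraints are regarded as different, and $|\Gamma|$ is their total number. We call $\Gamma$ **$r$-bounded** if each scope has at most $r$ variables and each variable is in at most $r$ scopes. It is **$\delta$-unsatisfiable** if every assignment violates at least $\delta m$ constraints.

ETH implies that for some $\varepsilon_0>0$, 3-SAT with $\mu$ clauses cannot be decided in time $O(2^{\varepsilon_0\mu})$ (Impagliazzo, Paturi, and Zane 2001). The weaker assumption FPT ≠ W[1] says that $k$-Clique cannot be decided in time $f(k)$ times a polynomial, for any computable $f$. We also use the following result of Guruswami et al. (2024, Theorems 1.2 and 4.1).

**Theorem 1.1.** *Assume ETH. There is $\delta_0>0$ such that for every $\eta\in(0,1)$ and computable $f$, no algorithm with running time $f(k)u^{O(k^{1-\eta})}$ distinguishes satisfiable from $\delta_0$-unsatisfiable binary CSPs with $k$ variables, $O(k)$ constraints and domain size $u$.*

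We need expanders in the following form.

**Lemma 1.2.** *There is a constant $s$ such that for every $\ell\ge1$ one can construct, in time polynomial in $\ell$, a word $\omega_\ell$ over $\ell$ letters with two properties. Each letter occurs exactly $s$ times. For every set $V$ of letters, at least $\min(|V|,\ell-|V|)$ pairs of consecutive positions have exactly one letter in $V$.*

*Proof.* Multigraphs of constant degree and constant positive edge expansion can be constructed on any number of vertices (see Dinur 2007, Lemma 2.1). Repeat each edge a constant even number of times and pad with loops, to get a $2s$-regular multigraph with edge expansion at least 2. List the vertices along an Euler tour. Every edge except the closing one gives a pair of consecutive positions. ∎

## 2 Pointer Systems and Pancake States

In this section, we show that a pancake stack can simulate a process of redirecting pointers without creating cycles. The process is known in networking as a loop-free update (Ludwig, Marcinkowski, and Schmid 2015). The idea of letting the top of the stack operate gadgets further down comes from Bulteau, Fertin, and Rusu (2015).

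**Definition 2.** A **pointer system** $P$ has **nodes** $1,\dots,n$, a **root** $0$, and two maps $p,q:\{1,\dots,n\}\to\{0,\dots,n\}$. For a set $J$ of **switched** nodes, the graph $P_J$ has an arc $j\to q(j)$ for each $j\in J$ and an arc $j\to p(j)$ for each other node $j$. We require that $P_J$ is acyclic when no node is switched and when all are.

A **run** of $J$ is a maximal set of consecutive integers in $J$. We define $\operatorname{cost}(J)$ as the number of runs of $J$ plus the number of cycles of $P_J$.

A **schedule** is an order for switching all the nodes in which the graph is acyclic at every step. It has **$b$ pieces** if it is obtained by cutting $1,\dots,n$ into $b$ intervals and permuting the intervals.

### 2.1 The State of a Pointer System

We build the state from **blocks** of two pancakes. Each $v\in\{0,\dots,n\}$ has a **home socket** for each $j$ with $p(j)=v$ and a **target socket** for each $j$ with $q(j)=v$. The **frame** of $v$ lists these sockets in some order, with a new block before the first, between each two, and after the last. If $v$ has no sockets, its frame is one block. Each node $j$ also has a **token** block $T_j$. This makes $4n+1$ blocks, so $N=8n+2$.

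When $P_J$ is acyclic, we define a sequence of blocks $W_J(v)$ recursively, by filling the sockets in the frame of $v$:

- If $j\notin J$, its home socket holds $W_J(j)$ and its target socket is empty.
- If $j\in J$, its home socket is empty and its target socket holds $T_j\,W_J(j)$.

When all nodes are switched, $W_J(0)$ contains every block once. We make this sequence the goal by letting its $i$-th block be $\langle 2i-1,2i\rangle$. The state of $P$ is
$$\pi_P=\overline{T_1}\;\overline{T_2}\cdots\overline{T_n}\;W_\emptyset(0).$$
For example, $n=1$ with the home socket listed first gives $\langle 6,5,1,2,7,8,3,4,9,10\rangle$. This is sorted by $M_4,M_6,M_8,M_4$.

Let $A_j,B_j$ be the frame blocks just before and after the home socket of $j$, and let $C_j,D_j$ be those just before and after its target socket. Let $F_j,L_j$ be the first and last blocks in the frame of $j$. Write $X^-$ and $X^+$ for the smaller and larger pancakes of a block $X$, and set $T_{n+1}^+=1$. Consider the chain
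$$T_j^+\leftrightarrow F_j^-\sim A_j^+\leftrightarrow B_j^-\sim L_j^+\leftrightarrow D_j^-\sim C_j^+\leftrightarrow T_j^-\sim T_{j+1}^+ .\tag{1}$$
Let $S_j$ be the set of its first eight pancakes. A **link** is an adjacency of the goal between two different blocks. The next lemma says that these chains form the breakpoint graph of $\pi_P$, in the sense of Bafna and Pevzner (1996).

**Lemma 2.1.** *The sets $S_j$ have eight elements each and partition $\{2,\dots,N-1\}$. The links are the pairs marked $\leftrightarrow$, and the gaps of $\pi_P$ are the pairs marked $\sim$. Hence $h^G(\pi_P)=4n$.*

*Proof.* A frame block is followed by a home socket, by a target socket, or by the end of its frame. Its larger pancake is therefore exactly one of the $A_j^+$, $C_j^+$, $L_j^+$, or is $N$. Likewise, its smaller pancake is exactly one of the $B_j^-$, $D_j^-$, $F_j^-$, or is $1$. This proves the first claim, and shows that the chains join into a simple path.

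The consecutive blocks of the goal are $A_jB_j$, $C_jT_j$, $T_jF_j$ and $L_jD_j$, which give the $\leftrightarrow$ pairs. Those of $W_\emptyset(0)$ are $A_jF_j$, $L_jB_j$ and $C_jD_j$. Together with the pair below each token, these give the $\sim$ pairs. Since the path is simple, no $\sim$ pair is a link, and so each is a gap. Pancake $N$ is on the plate, so there are no other gaps. ∎

### 2.2 Schedules and Move Sequences

We first turn a schedule into a solution.

**Lemma 2.2.** *If $P$ has a schedule with $b$ pieces, then $h^*(\pi_P)\le h^G(\pi_P)+3b$.*

*Proof.* We begin by putting the tokens in the order of the schedule, each still reversed. The pieces are placed from last to first, using at most three moves each: bring the piece to the top, reverse it if necessary, and flip it into place.

We then switch the nodes in turn. Suppose $J$ has been switched and $j$ is next. The stack consists of $\overline{T_j}$, the other unused tokens, and $W_J(0)$. Write it as $\overline{T_j}\,Y\,U\,Z$ with $U=W_J(j)$.

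The frame of $q(j)$ is outside $U$, since otherwise $q(j)$ would lead to $j$ in $P_J$ and switching $j$ would create a cycle. We can therefore split $YZ$ as $Y'Z'$ at the target socket of $j$. Now apply four moves:
$$\overline{T_j}\,Y\,U\,Z\;\to\;\overline Y\,T_j\,U\,Z\;\to\;\overline U\;\overline{T_j}\,Y'Z'\;\to\;\overline{Y'}\,T_j\,U\,Z'\;\to\;Y'\,T_j\,U\,Z'.$$
The result consists of the remaining tokens followed by $W_{J\cup\{j\}}(0)$. The goal is thus reached within $3b+4n$ moves. ∎

The next lemma goes in the other direction. It applies to arbitrary moves, including those that break blocks.

**Lemma 2.3.** *If some sequence of $t$ moves from $\pi_P$ has waste $w$, then there is a set $J$ of nodes with*
$$\frac{t-9w}{4}-1\le |J|\le \frac t4\qquad\text{and}\qquad \operatorname{cost}(J)\le 8w+5 .$$

*Proof.* Let $\pi'$ be the final state. Call a pancake **damaged** if it is on top of $\pi'$, or belongs to a gap of $\pi'$ absent from $\pi_P$, or belongs to an adjacency of $\pi_P$ absent from $\pi'$. There are at most $w$ such pairs, so at most $\beta=2w+1$ pancakes are damaged.

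An undamaged pancake in $\{2,\dots,N-1\}$ has two neighbours in $\pi'$, one of which is the other pancake of its block. By Lemma 2.1, the second is either its $\leftrightarrow$ partner or its $\sim$ partner. We call the pancake **new** in the first case and **old** in the second.

Two undamaged pancakes of this range that are consecutive in (1) have the same type, because the type of each is determined by whether the two are neighbours in $\pi'$. Call node $j$ damaged if $S_j$ contains a damaged pancake. At most $\beta$ nodes are damaged, and every other node is entirely old or entirely new. Let $J$ be the set of new nodes.

*Size.* A new node has its four links present in $\pi'$, and an old node has none. No link is present in $\pi_P$ and a move creates at most one, so $4|J|\le t$. The number of gaps fell by $t-w$, so $t-w\le4(|J|+\beta)$. This gives both bounds on $|J|$.

*Runs.* Since $T_j^-\sim T_{j+1}^+$, a new node is never followed by an old one. Each run therefore ends at $n$ or just before a damaged node, and there are at most $\beta+1$ runs.

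*Cycles.* Each cycle of $P_J$ lies in its own weakly connected component $Q$, which does not contain the root. We claim that $Q$ contains $j$, $p(j)$ or $q(j)$ for some damaged node $j$. This bounds the number of cycles by $3\beta$.

Suppose the claim fails. Let $X$ be the set of pancakes in the frames of the nodes of $Q$ and in the tokens $T_j$ with $j\in Q\cap J$. Take $x\in X$, say $x\in S_j$. One of $j,p(j),q(j)$ is in $Q$, so $j$ is undamaged. One neighbour of $x$ in $\pi'$ is in its own block. For the other there are two cases.

*Case 1: $j$ is old.* Then $x$ is not in $T_j$, and the neighbour is given by $F_j^-\sim A_j^+$, $B_j^-\sim L_j^+$ or $D_j^-\sim C_j^+$. Each pair stays within one frame or joins the frames of $j$ and $p(j)$. As $j\to p(j)$ is an arc of $P_J$, the neighbour is in $X$.

*Case 2: $j$ is new.* The neighbour is given by a link of $j$. Each link stays within one frame or joins two of the following: $T_j$, the frame of $j$, and the frame of $q(j)$. As $j\to q(j)$ is an arc of $P_J$, the neighbour is again in $X$.

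Thus $X$ is nonempty, is closed under taking neighbours in $\pi'$, and omits the plate. This is impossible, which proves the claim. Altogether, $\operatorname{cost}(J)\le4\beta+1=8w+5$. ∎

## 3 Constraint Satisfaction and Pointer Systems

In this section, we encode a CSP as a pointer system. Every tuple gets an interval of nodes called its track, and a long tail of further nodes follows the tracks. Tracks of inconsistent tuples create many cycles together. The tail creates many cycles unless almost every constraint has a switched track. Once the whole tail is switched, the conflicts between tracks disappear.

Fix an $r$-bounded CSP $\Gamma$, a rational $\delta\in(0,1]$, and a number $R\ge1$ of **rounds**. With $s$ as in Lemma 1.2, let
$$\Lambda=mR,\qquad K=3r+5+\lceil 10s^2/\delta\rceil,\qquad d=8K\Lambda .$$
Add to each constraint a **private** variable, to which its tuples give distinct values. This preserves satisfiability and $\delta$-unsatisfiability, and scopes now have size at most $r+1$.

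### 3.1 Ladders and Columns

We use two kinds of gadget. Every pointer stays inside its gadget or goes to the root, so cycles can be counted one gadget at a time.

There is a **ladder** for each variable $v$ and each round. List the tuples that give $v$ a value as $\tau_1,\dots,\tau_\ell$, sorted by that value. Let $\mathrm{lo}(i)$ and $\mathrm{hi}(i)$ be the first and last indices with the same value as $i$. The ladder has nodes $x_i,y_i,z_i$ for each $\tau_i$. With $x_0$ and $y_{\ell+1}$ standing for the root, the pointers are:

| node | $p$ | $q$ |
|---|---|---|
| $x_i$ | $x_{i-1}$ | $z_i$ |
| $y_i$ | $y_{i+1}$ | $x_{\mathrm{lo}(i)-1}$ |
| $z_i$ | $y_{\mathrm{hi}(i)+1}$ | root |

**Lemma 3.1.** *(a) A ladder is acyclic if all its $z$-nodes are switched, or if all its switched $x$- and $y$-nodes belong to tuples with a single value.*

*(b) If its switched nodes are exactly $\{x_i,y_i: i\in I\}$, and the tuples indexed by $I$ have $k$ different values, then it has at least $k-1$ cycles.*

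*Proof.* (a) If all $z$-nodes are switched, every $x$-node leads to the root, and every $y$-node leads to the root or to an $x$-node.

Suppose instead that the switched $x$- and $y$-nodes have indices in the range $[\mathrm{lo},\mathrm{hi}]$ of one value. Then $x_{\mathrm{lo}-1}$ and $y_{\mathrm{hi}+1}$ lead to the root, and hence so does every switched node. The $p$-pointers alone form no cycle, so the ladder is acyclic.

(b) Consecutive members $i<i'$ of $I$ with different values give the cycle
$$x_i\to z_i\to y_{\mathrm{hi}(i)+1}\to\cdots\to y_{i'}\to x_{\mathrm{lo}(i')-1}\to\cdots\to x_i .$$
There are $k-1$ such pairs, and their cycles are distinct. ∎

Let $\zeta$ be the total number of $z$-nodes. There is a **column** for each constraint and each round, making $\Lambda$ columns. A column has nodes $a_1,\dots,a_\ell$, one for each tuple of its constraint, and nodes $c_1,\dots,c_{sd\zeta}$. Its $p$-pointers form the path
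$$a_1\to\cdots\to a_\ell\to c_1\to\cdots\to c_{sd\zeta}\to\text{root}.$$
Its $q$-pointers send each $a_i$ to the root, $c_1$ to $a_1$, and $c_i$ to $c_{i-1}$ for $i>1$.

**Lemma 3.2.** *(a) A column is acyclic if no $c$-node is switched, or if some $a$-node is switched and the switched $c$-nodes are $c_1,\dots,c_i$ for some $i$.*

*(b) Each $i$ with $c_i$ unswitched and $c_{i+1}$ switched gives a different cycle.*

*(c) If some $c$-node is switched and no $a$-node is, the column has a cycle.*

*Proof.* (a) Every switched node leads to the root, in the case of a $c$-node by way of the first switched $a$-node. The $p$-pointers alone form no cycle.

(b) The two nodes point to each other.

(c) If $c_1$ is unswitched, use (b). Otherwise $c_1\to a_1\to\cdots\to a_\ell\to c_1$ is a cycle. ∎

By part (a) of these two lemmas, the gadgets meet the acyclicity requirement of Definition 2.

### 3.2 The Order of the Nodes

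The **cell** of a tuple in a round consists of its $a$-node and its $x$- and $y$-nodes in that round. A cell has at most $2r+3$ nodes. The **track** of a tuple lists its $R$ cells one after another.

Divide the $c$-nodes of each column into $d\zeta$ **groups** of $s$ consecutive nodes. **Row** $i$ consists of the $i$-th group of every column. It is ordered by the word $\omega_\Lambda$: the letters are the columns, and the $s$ occurrences of a column are replaced by the nodes of its group in increasing order. The **tail** lists the rows in order, with one $z$-node after every $d$-th row.

We number the nodes by listing all the tracks and then the tail. This defines a pointer system $P$ with $d<n=O(|\Gamma|d^3)$.

**Lemma 3.3.** *If $\Gamma$ is satisfiable, then $P$ has a schedule with at most $2m+2$ pieces.*

*Proof.* Switch the $m$ tracks of the tuples used by a satisfying assignment, then the tail, and then the other tracks. The other tracks form at most $m+1$ intervals.

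In the first two phases, the switched $x$- and $y$-nodes of each ladder have a single value. In the third, all $z$-nodes are switched. The ladders are therefore always acyclic.

In the first phase, no $c$-node is switched. Afterwards each column has a switched $a$-node, and its $c$-nodes are switched in increasing order. The columns are therefore always acyclic as well. ∎

**Lemma 3.4.** *Let $\Gamma$ be $\delta$-unsatisfiable. If $|J|\le d$ and $\operatorname{cost}(J)\le\delta\Lambda/(18r^2)$, then $|J|\le K\Lambda$.*

*Proof.* Let $\kappa=\operatorname{cost}(J)$ and $\gamma=(4r+5)\kappa$. Then $r\gamma\le\delta\Lambda/2$, and in particular $\kappa\le\gamma\le\Lambda/2$.

*Step 1: removing $z$-nodes and partial cells.* Any two $z$-nodes are separated by at least $d$ other nodes, so each run of $J$ contains at most one. A cell that is only partly in $J$ contains an end of a run, and has at most $2r+2$ nodes in $J$.

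Obtain $J'$ from $J$ by removing all $z$-nodes and all such partial cells. This removes at most $4r+5$ nodes per run. Changing one pointer creates at most one cycle. Hence $|J\setminus J'|\le\gamma$, and $P_{J'}$ has at most $\gamma$ cycles.

*Step 2: counting whole cells.* Call a tuple **chosen** in a round if its cell for that round is in $J'$. Applying Lemma 3.1(b) to the $\Lambda$ ladders of the private variables shows that $J'$ contains at most $\Lambda+\gamma$ cells.

*Step 3: finding idle columns.* Call a column **idle** if none of its $c$-nodes is in $J$. Let $P_{J'}$ have $\gamma_1$ cycles in ladders and $\gamma_2$ in columns.

Suppose that in some round, $k$ variables receive two or more values from chosen tuples. Give each variable one of the values it receives, or an arbitrary value if it receives none. This satisfies every constraint that has a chosen tuple and avoids those $k$ variables. So at least $\delta m-rk$ constraints have no chosen tuple in that round.

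By Lemma 3.1(b), the numbers $k$ sum to at most $\gamma_1$ over all rounds. Thus at least $\delta\Lambda-r\gamma_1$ columns have no $a$-node in $J'$. By Lemma 3.2(c), all but at most $\gamma_2$ of them are idle. The number of idle columns is therefore at least $\delta\Lambda-r\gamma\ge\delta\Lambda/2$.

*Step 4: counting $c$-nodes.* Call a group **mixed** if it is only partly in $J$. Reading along the $c$-nodes of the columns, we pass from outside $J$ to inside $J$ at most $\kappa$ times in total, by Lemma 3.2(b). In each column, the number of opposite changes is larger by at most one. Hence at most $2\kappa+\Lambda$ groups are mixed.

Let $V_i$ be the set of columns whose $i$-th group meets $J$. It contains no idle column, so $\min(|V_i|,\Lambda-|V_i|)\ge\delta|V_i|/2$. By Lemma 1.2, row $i$ has at least this many pairs of consecutive nodes with exactly one column in $V_i$.

In such a pair, the node whose column is outside $V_i$ is not in $J$. If the other node is in $J$, the pair marks an end of a run. Otherwise that node is in a mixed group, and a group meets at most $2s$ pairs. Therefore
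$$\frac\delta2\sum_i|V_i|\le 2\kappa+2s(2\kappa+\Lambda)\le5s\Lambda .$$
So $J$ has at most $s\sum_i|V_i|\le10s^2\Lambda/\delta$ of the $c$-nodes.

Adding the counts from Steps 1, 2 and 4 gives
$$|J|\le\gamma+(2r+3)(\Lambda+\gamma)+10s^2\Lambda/\delta\le K\Lambda. \qquad∎$$

We can now state the reduction, which needs no complexity assumption.

**Theorem 3.5.** *Let $\Gamma$ be an $r$-bounded CSP with $m$ constraints, and let $\delta$, $R$ and $d=8KmR$ be as above. In time polynomial in $d$ and the size of $\Gamma$, one can construct a state $\pi$ with $N=O(|\Gamma|d^3)$ and $h^G(\pi)>d$ such that:*

1. *if $\Gamma$ is satisfiable, then $h^*(\pi)\le h^G(\pi)+6m+6$;*
2. *if $\Gamma$ is $\delta$-unsatisfiable, then $g_d(\pi)>\dfrac{\delta mR}{144r^2}-1$.*

*Proof.* Take $\pi=\pi_P$, so that $h^G(\pi)=4n>d$. The first statement follows from Lemmas 2.2 and 3.3.

For the second, no solution has fewer than $d$ moves, so consider a sequence of $d$ moves with waste $w$. We may assume $w<\Lambda$, as otherwise the bound holds. Lemma 2.3 gives a set $J$ with $\operatorname{cost}(J)\le8w+5$ and
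$$d\ge|J|\ge 2K\Lambda-\tfrac94\Lambda-1>K\Lambda .$$
Lemma 3.4 then forces $8w+5>\delta\Lambda/(18r^2)$, which gives the bound. ∎

## 4 Complexity of Lookahead

In this section, we derive three lower bounds and compare them with algorithms. All three use the fact that increasing $R$ raises the second bound of Theorem 3.5 and leaves the first unchanged. In each, the heuristic is only required to be admissible and sufficiently large. It may be computed by any method.

### 4.1 Lower Bounds

**Theorem 4.1.** *Assume ETH. There is a constant $\theta\in(0,1)$ such that the following holds for all $\varepsilon\in(0,\theta)$, all $\eta\in(0,1)$ and all computable $f$. Given $d$ and a state $\pi$ with $h^G(\pi)>d$, no algorithm with running time $f(d)N^{d^{1-\eta}}$ distinguishes*
$$h^*(\pi)\le h^G(\pi)+\varepsilon d\qquad\text{from}\qquad h_d(\pi)\ge h^G(\pi)+\theta d .$$

*Proof.* Take a CSP from Theorem 1.1, with $m_0=O(k)$ constraints. We first bound its degree by the method of Papadimitriou and Yannakakis (1991). Replace a variable that occurs $\ell$ times by $\ell$ copies, one for each occurrence. For every pair of consecutive positions of $\omega_\ell$ with different letters, add an equality constraint between those two copies. The result is $r$-bounded for $r=2s+1$, has $m\le rm_0$ constraints, and is satisfiable if the original is.

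Suppose the original is $\delta_0$-unsatisfiable, and consider any assignment to the copies. Pick a most frequent value for each original variable, and let $\nu$ be the total number of copies that disagree with the picked value. Every other value is held by at most half of the copies of its variable, so Lemma 1.2 gives at least $\nu/2$ violated equalities. At least $\delta_0m_0-\nu$ original constraints are also violated. The total is at least $\max(\nu/2,\,\delta_0m_0-\nu/2)\ge\delta_0m_0/2$. The new CSP is thus $\delta$-unsatisfiable for a fixed positive rational $\delta\le\delta_0/(2r)$.

Now $r$, $\delta$ and $K$ are absolute constants. Let $\theta=\delta/(2304r^2K)$, and apply Theorem 3.5 with a constant $R\ge\max(288r^2/\delta,\,1/\varepsilon)$. In the satisfiable case, $h^*-h^G\le12m\le\varepsilon d$. In the other case, $g_d\ge\delta mR/(288r^2)=\theta d$.

Since $d=O(k)$ and $N$ is polynomial in $k$ and $u$, an algorithm as in the statement would contradict Theorem 1.1. ∎

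Because $d=O(k)$, sharper exponents in Theorem 1.1 carry over. Bafna, Karthik, and Minzer (2025) give one of the form $k/\log^{O(1)}k$.

**Corollary 4.2.** *Assume ETH, and fix $\alpha>0$, $\eta\in(0,1)$ and a computable $f$. Given $\pi$ and $d$, no algorithm with running time $f(d)N^{d^{1-\eta}}$ computes*

*(a) an admissible heuristic $H_d$ with $H_d\ge h^G+\alpha g_d$, or*

*(b) a number between $e_d(\pi)$ and $(1+\theta/4)\,e_d(\pi)$.*

*In particular, $h_d$ cannot be computed in this time.*

*Proof.* (a) Take $\varepsilon<\min(\theta,\alpha\theta)$. Then $H_d-h^G$ is at most $\varepsilon d$ in the first case of Theorem 4.1 and at least $\alpha\theta d$ in the second.

(b) Take $\varepsilon=\theta/2$. In the first case, a prefix of an optimal solution shows that $e_d\le(1+\theta/2)d$. In the second, a sequence that removes $d$ gaps has at least $d$ moves and hence waste at least $\theta d$, so $e_d\ge(1+\theta)d$. Finally, $(1+\theta/4)(1+\theta/2)<1+\theta$. ∎

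If the exponent of $N$ is to be independent of $d$, then even a much smaller share of the gain is out of reach, and a weaker assumption suffices.

**Theorem 4.3.** *Assume FPT ≠ W[1]. Let $\varphi:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded, and let $f$ be computable. Given $\pi$ and $d$, no algorithm with running time $f(d)N^{O(1)}$ computes an admissible heuristic $H_d$ with $H_d\ge h^G+\varphi(g_d)$.*

*Proof.* Write an instance of $k$-Clique, with $k\ge2$ and at least one edge, as a CSP. It has $k$ variables ranging over the vertices, and $m=\binom k2$ constraints requiring each two to be adjacent. It is $k$-bounded, and it is $(1/m)$-unsatisfiable if there is no clique.

Find $w$ with $\varphi(w)>6m+6$. Apply Theorem 3.5 with $r=k$, $\delta=1/m$ and $R=144k^2(w+1)$. Then $d$ is a computable function of $k$. If there is a clique, admissibility gives $H_d-h^G\le6m+6$. If there is none, then $g_d>w$, and so $H_d-h^G>6m+6$. Computing $H_d$ thus decides the instance. ∎

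The last bound holds even if a separate algorithm is designed for each depth, as it would be with a case-by-case classification.

**Theorem 4.4.** *Assume ETH. There is $\alpha>0$ such that for every sufficiently large integer $w$, there is a fixed depth $d$ for which no admissible heuristic $H\ge\min(h_d,\,h^G+w)$ can be computed in time $O(N^{\alpha w})$.*

*Proof.* Let $m=\lfloor(w-7)/6\rfloor$, so that $6m+6<w\le7m$ for large $w$. Divide the $\mu$ clauses of a 3-SAT formula into $m$ parts of size at most $\lceil\mu/m\rceil$.

For each two parts, create a CSP variable whose values are the assignments to the Boolean variables they share. For each part, create a constraint on its $m-1$ CSP variables, allowing the tuples induced by assignments that satisfy the part. If some list is empty, the formula is unsatisfiable. Otherwise we have an $m$-bounded CSP with at most $m2^{3\lceil\mu/m\rceil}$ tuples, which is satisfiable exactly when the formula is.

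Apply Theorem 3.5 with $r=m$, $\delta=1/m$ and $R=144m^2(w+1)$. The depth $d$ depends only on $w$, and for fixed $w$ we have $N=O(2^{3\mu/m})$. If the formula is satisfiable then $H-h^G\le6m+6<w$. Otherwise $H-h^G\ge w$.

The construction takes time $2^{O(\mu/m)}\mu^{O(1)}$, which is $O(2^{\varepsilon_0\mu})$ once $w$ is large. Evaluating $H$ takes time $O(2^{21\alpha\mu})$. For $\alpha=\varepsilon_0/21$, this contradicts ETH. ∎

### 4.2 Upper Bounds

We finish by showing that the exponent in Theorem 4.4 is optimal up to a constant factor, and that the exponent for $h_d$ in Corollary 4.2 is optimal up to a factor $d^{o(1)}$. Part (b) adapts the method that Cygan, Kowalik, and Socała (2019) used for the travelling salesperson problem.

**Theorem 4.5.** *(a) For $w\ge1$, $\min(h_d,\,h^G+w)$ can be computed in time $O(3^dN^w)$.*

*(b) For some computable $f$, $h_d$ can be computed in time $f(d)N^{d/5+O(1)}$.*

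*Proof.* (a) At most two moves in any state have waste 0. Hence at most $3^tN^{w-1}$ sequences of $t$ moves have waste below $w$. A depth-first search lists them for all $t\le d$, in time $O(N)$ each.

(b) Every non-goal state has a move that does not increase $h^G$. It therefore suffices to find, for each $t\le d$, the fewest gaps reachable in at most $t$ moves.

Such a sequence separates original neighbours only below some locations $i_1<\dots<i_\ell$, where $\ell\le t$. These cuts divide the stack and plate into $\ell+1$ segments, and every move flips a number of whole segments. Guess $\ell$ and these numbers, treating a flip of one pancake as no move. This determines the final order and direction of the segments.

Also guess which cuts are gaps of $\pi$, and a set of final junctions that must be adjacencies, together with the larger side of each. There are $f(d)$ guesses. Each implies an upper bound on the final number of gaps, and the bound is exact for the correct guess.

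It remains to test whether some locations realize a guess. A required adjacency is an equation $\pi[i_a+\sigma]-\pi[i_b+\sigma']=1$ with $\sigma,\sigma'\in\{0,1\}$, so either location determines the other. Eliminating variables with these equations leaves unary conditions and at most $\ell-1$ binary ones, which come from $i_1<\dots<i_\ell$.

A graph with at most $d$ vertices and $d$ edges has pathwidth at most $d/5.769+O(\log d)$ (Kneis et al. 2009). Dynamic programming over a path decomposition thus performs the test in time $f(d)N^{d/5+O(1)}$, after enlarging $f$. ∎

## 5 Conclusion

We have shown that, under ETH, the linear-time classification of states by exit distance has no counterpart at large depths. Any admissible heuristic that matches depth-$d$ lookahead needs an exponent of $d^{1-o(1)}$, while $d/5+O(1)$ is achievable. If the gain is capped at a large constant $w$, the best exponent at sufficient depth is $\Theta(w)$. These are worst-case results with large constants. They do not determine the first depth at which linear time becomes impossible.
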